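# A Short Correctness Proof for Sequential Monte Carlo Inference in Probabilistic Programming Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Monte Carlo (SMC) is a standard inference method in probabilistic programming languages (PPLs). Lundén, Borgström, and Broman showed that SMC is correct for an untyped PPL calculus, under mild conditions, wherever the program resamples. Their proof needs a long measurability argument and cites its law of large numbers from the SMC literature. We give a short proof that uses only textbook probability: (i) measurability follows from one induction on evaluation steps; (ii) the law of large numbers follows from Kolmogorov's strong law, because the SMC samples lie between two prunings of a forest of independent trees; and (iii) these facts and the usual unbiasedness calculation give the theorem. We assume no bounds or higher moments for the weights.

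**Keywords:** Probabilistic Programming · Sequential Monte Carlo · Operational Semantics · Branching Processes

## 1 Introduction

A probabilistic program describes a measure by drawing random values and weighting its own executions. *Sequential Monte Carlo* (SMC) approximates this measure with a population of $J$ executions. From time to time it *resamples* the population, so that heavy executions are copied and light ones disappear.

Lundén, Borgström, and Broman [9] study a calculus in which the program decides where resampling happens. Their main result [9, Theorem 3] says that SMC, with any valid proposal kernels, approximates the measure of the program and its normalizing constant, under either of two mild conditions. Apart from dominated convergence, the proof has three ingredients. Measurability of the semantics takes several dozen lemmas [9, Appendices B.3–B.9]. A law of large numbers and an unbiasedness result are cited. In this paper, we prove all three.

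The law of large numbers is the substantial one. Following Chopin [4], it asserts almost sure convergence as $J\to\infty$ for every test function whose expectation exists. Such a statement depends on the joint distribution of the runs for different $J$, which [9] leaves unspecified. Rohrbach and Jack [13] showed that it can fail for independent runs. Section 2 illustrates this with a one-line program, so a proof at the stated generality must choose a joint distribution.

Sections 3 and 4 recall the calculus and its measures, and contain the first simplification.

**(i)** We prove measurability by a single induction that covers evaluation both with and without a limit on resampling (Lemma 1). No metric on terms or evaluation contexts is needed.

Section 5 treats generic SMC and contains the main idea.

**(ii)** We realize the runs for all $J$ inside one forest of independent trees. Each run lies between two prunings of the forest, and Kolmogorov's strong law applies to both (Lemma 3). This gives almost sure convergence with no additional hypothesis, and hence convergence in probability for every joint distribution.

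The usual proofs estimate the error made at each step. They use limit theorems for triangular arrays to obtain convergence in probability [7], or higher moments to obtain almost sure convergence [5, 11, 13]. Our argument computes one expectation and then uses only set inclusions.

Section 6 returns to programs.

**(iii)** We deduce both cases of the correctness theorem (Theorem 1).

Lemmas marked with † are proved in the appendix.

## 2 A Motivating Example

Consider the program

$$\texttt{let } x=\texttt{sample}_{\mathcal U}(0,1)\texttt{ in weight}(x^{-2/3});\ x,$$

where the weight is taken to be $0$ at $x=0$. It never resamples and its measure has mass $3$, so the correctness theorem applies. Suppose that each SMC step proposes $J$ fresh uniform samples, and that we estimate the probability $1-2^{-1/3}$ of the interval $[1/2,1]$.

At a given step, some sample falls in $(0,J^{-2}]$ with probability $1-(1-J^{-2})^J\ge 1/(2J)$. The total weight is then at least $J^{4/3}$, while the samples in $[1/2,1]$ weigh at most $2J$. The estimate is therefore at most $2J^{-1/3}$. If the runs for different $J$ are independent, this almost surely happens infinitely often, by the second Borel–Cantelli lemma. The estimates then do not converge to the correct value.

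If run $J$ instead uses the first $J$ entries of one infinite sequence of samples, the strong law gives convergence at once. Section 5 extends this reuse of samples to runs that resample.

## 3 The Calculus

In this section, we recall the calculus of [9], which extends that of Borgström et al. [3].

### 3.1 Syntax

Let $c$ range over $\mathbb R$. Let $x$, $g$, and $D$ range over countable sets of variables, primitive functions, and distribution families. Each $g$ denotes a Borel function $\sigma_g:\mathbb R^{|g|}\to\mathbb R$. Each $D$ has a Borel inverse distribution function $F_D^{-1}:\mathbb R^{|D|}\times[0,1]\to\mathbb R$.

**Definition 1.** Values, terms, and evaluation contexts are given by

$$
\begin{aligned}
\mathbf v&::= c\mid\lambda x.\mathbf t\\
\mathbf t&::=\mathbf v\mid x\mid \mathbf t\,\mathbf t\mid\texttt{if }\mathbf t\texttt{ then }\mathbf t\texttt{ else }\mathbf t\mid g(\vec{\mathbf t})\mid\texttt{sample}_D(\vec{\mathbf t})\mid\texttt{weight}(\mathbf t)\mid\texttt{resample}\\
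\mathbf E&::=[\cdot]\mid\mathbf E\,\mathbf t\mid(\lambda x.\mathbf t)\,\mathbf E\mid\texttt{if }\mathbf E\texttt{ then }\mathbf t\texttt{ else }\mathbf t\mid g(\vec c,\mathbf E,\vec{\mathbf t})\mid\texttt{sample}_D(\vec c,\mathbf E,\vec{\mathbf t})\mid\texttt{weight}(\mathbf E).
\end{aligned}
$$

We write $()$ for $0$, and use the standard encodings of `let`, `let rec`, and sequencing.

### 3.2 Semantics

A *trace* is an element of $\mathbb S=\bigcup_{d\ge0}[0,1]^d$. A *configuration* $(\mathbf t,w,s,m)$ consists of a term, a weight $w\ge0$, a trace, and a resampling budget $m\in\mathbb N_0\cup\{\infty\}$.

**Definition 2.** Configurations step by the following deterministic rules. Components that are not shown stay unchanged, and $\infty-1=\infty$.

$$
\begin{aligned}
\mathbf E[(\lambda x.\mathbf t)\,\mathbf v]&\to\mathbf E[[x\mapsto\mathbf v]\mathbf t]\\
\mathbf E[g(\vec c)]&\to\mathbf E[\sigma_g(\vec c)]\\
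\mathbf E[\texttt{if }c\texttt{ then }\mathbf t_1\texttt{ else }\mathbf t_0]&\to\mathbf E[\mathbf t_c]&&(c\in\{0,1\})\\
\mathbf E[\texttt{sample}_D(\vec c)],\ p::s&\to\mathbf E[F_D^{-1}(\vec c,p)],\ s\\
\mathbf E[\texttt{weight}(c)],\ w&\to\mathbf E[()],\ wc&&(c\ge0)\\
\mathbf E[\texttt{resample}],\ m&\to\mathbf E[()],\ m-1&&(m>0)
\end{aligned}
$$

A configuration is *final* if its trace is empty and its term is either a value or, when $m=0$, of the form $\mathbf E[\texttt{resample}]$.

**Definition 3.** If $(\mathbf t,1,s,n)$ reaches a final configuration, then $r_{\mathbf t,n}(s)$ is its term and $f_{\mathbf t,n}(s)$ is its weight. Otherwise, they are $()$ and $0$. We put $r_{\mathbf t}=r_{\mathbf t,\infty}$ and $f_{\mathbf t}=f_{\mathbf t,\infty}$.

In [9], consecutive uses of the first three rules count as one step. This does not affect these functions.

## 4 The Measures of a Program

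We give $\mathbb S$ the disjoint-union Borel $\sigma$-algebra and the measure $\mu$ that is Lebesgue measure on each $[0,1]^d$. The empty trace has mass $1$.

The *skeleton* of a term is obtained by replacing its real constants with holes. There are countably many skeletons, and the terms with a given skeleton form a copy of some $\mathbb R^k$. Terms therefore also carry a disjoint-union Borel $\sigma$-algebra.

**Lemma 1.**† *The functions $r_{\mathbf t,n}$ and $f_{\mathbf t,n}$ are measurable for all $n\in\mathbb N_0\cup\{\infty\}$.*

**Definition 4.** The measures $\langle\!\langle\mathbf t\rangle\!\rangle_n$ and $\langle\!\langle\mathbf t\rangle\!\rangle$ on $\mathbb S$ have $\mu$-densities $f_{\mathbf t,n}$ and $f_{\mathbf t}$. The *target measure* $[\![\mathbf t]\!]$ is the image of $\langle\!\langle\mathbf t\rangle\!\rangle$ under $r_{\mathbf t}$.

## 5 Generic SMC

In this section, we state the algorithm (Section 5.1), construct its runs inside a forest (Section 5.2), and prove it correct (Section 5.3). We write $\nu(\varphi)=\int\varphi\,d\nu$ for a measure $\nu$, and $k\varphi(a)=\int\varphi(a')\,k(a,da')$ for a kernel $k$. We use the conventions $0\cdot\infty=0$ and $0/0=0$.

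The argument rests on two textbook facts.

- *Strong law.* Averages of i.i.d. nonnegative random variables converge almost surely to their mean, which may be infinite.
- *Superposition.* Merge finitely many independent Poisson processes with rates $\lambda_1,\dots,\lambda_J$, not all zero. The sources of the successive arrivals are independent, and each equals $j$ with probability $\lambda_j/\sum_i\lambda_i$.

### 5.1 Algorithm

For $n\ge0$, let $\widetilde\pi_n$ be a measure of mass $Z_n\in(0,\infty)$ on a measurable space $\mathbb A_n$, and let $\pi_n=\widetilde\pi_n/Z_n$. Let $q_0$ be a probability measure on $\mathbb A_0$, and let $k_n$ be a probability kernel from $\mathbb A_{n-1}$ to $\mathbb A_n$. For $n\geq 1$, the proposal $q_n$ is defined by $q_n(\varphi)=\pi_{n-1}(k_n\varphi)$.

The kernels are *valid* if, for each $n\ge 0$, the measures $\pi_n$ and $q_n$ have densities with respect to a common $\sigma$-finite measure, and the density of $q_n$ is positive wherever that of $\pi_n$ is. Let $\rho_n$ be the density of $\pi_n$ divided by that of $q_n$. We only use the following two identities, which hold for measurable $\varphi$ with values in $[0,\infty]$:

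$$q_n(\rho_n\varphi)=\pi_n(\varphi),\qquad \pi_n(k_{n+1}\varphi)=q_{n+1}(\varphi).\tag{1}$$

Put $Z_{-1}=1$. The weight function $w_n=(Z_n/Z_{n-1})\rho_n$ is the density ratio of $\widetilde\pi_n$ to the unnormalized proposal $Z_{n-1}q_n$.

**Algorithm 1** (SMC with $J$ samples [4, 9]). The draws within each step are conditionally independent, and $1\le j\le J$.

1. **Initialization.** Set $n=0$ and draw $a_0^j\sim q_0$.
2. **Correction.** Give $a_n^j$ the weight $w_n(a_n^j)$.
3. **Selection.** Draw $\hat a_n^j$ from $a_n^1,\dots,a_n^J$ with probabilities proportional to the weights.
4. **Mutation.** Draw $a_{n+1}^j\sim k_{n+1}(\hat a_n^j,\cdot)$, increment $n$, and go to step 2.

If all weights vanish, the run stops, and all later sums over samples are empty. Define

$$S_n^J(\varphi)=\frac1J\sum_j\rho_n(a_n^j)\,\varphi(a_n^j).$$

The weighted estimate of $\pi_n(\varphi)$ is $S_n^J(\varphi)/S_n^J(1)$, and the resampled estimate is $J^{-1}\sum_j\varphi(\hat a_n^j)$. We let $\hat\pi_n^J(\varphi)$ stand for either one. The estimate of the normalizing constant is

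$$\hat Z_n^J=\prod_{i=0}^n\frac1J\sum_jw_i(a_i^j)=Z_n\prod_{i=0}^nS_i^J(1).\tag{2}$$

**Definition 5.** A *coupling* is a family of runs of Algorithm 1, one for each $J$, on a common probability space.

### 5.2 The Forest Coupling

The nodes of generation $n$ are the words $u\in\mathbb N^{n+1}$, and the children of $u$ are $u1,u2,\dots$. Each node has a *state* $a_u$ and a *clock* $N_u$.

- The states of the roots are independent with law $q_0$. Given the states up to generation $n$, those of generation $n+1$ are independent, with $a_{ui}\sim k_{n+1}(a_u,\cdot)$.
- The clocks are rate-one Poisson counting processes, independent of each other and of all states.

The Ionescu-Tulcea construction provides these variables on one probability space. The trees below the different roots are i.i.d.

A node $u$ of generation $n$ bears its children, in order, at rate $\rho_n(a_u)$. That is, the number born by time $\theta$ is

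$$C_u(\theta)=N_u\big(\theta\rho_n(a_u)\big).$$

Time starts from $0$ in every generation, and a node of rate zero bears no children. Almost surely, no two births are simultaneous.

**Definition 6.** Let $P_0^J=\{1,\dots,J\}$, and let $a_0^j$ be the state of root $j$. Let $P_{n+1}^J$ consist of the first $J$ children born to nodes of $P_n^J$, and let $\tau_n^J$ be the time of the last of these births. Let $a_{n+1}^j$ be the state of the $j$th of these children, and $\hat a_n^j$ the state of its parent. If there are no births, put $P_{n+1}^J=\emptyset$ and $\tau_n^J=\infty$.

Let $\mathcal F_n$ be the $\sigma$-algebra generated by the states of generations $\le n$ and the clocks of generations $<n$.

**Lemma 2.** *Definition 6 is a coupling.*

*Proof.* The set $P_n^J$ and the run up to its correction step $n$ are determined by $\mathcal F_n$. Given $\mathcal F_n$, the $C_u$ with $u\in P_n^J$ are independent Poisson processes with rates proportional to $w_n(a_u)$. By superposition, the parents of the first $J$ children are distributed as in the selection step. Given also the clocks of generation $n$, these children are $J$ fixed distinct nodes. Their states are thus independent with laws $k_{n+1}(\hat a_n^j,\cdot)$, as in the mutation step. ∎

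### 5.3 Correctness

The trees affect one another only through the cutoff times $\tau_n^J$. We compare these with constant cutoffs, under which the trees are independent.

**Lemma 3.** *Let $n\ge0$, and let $\varphi:\mathbb A_n\to\mathbb R$ be measurable and such that $\pi_n(\varphi)$ exists in $[-\infty,\infty]$. In the forest coupling, almost surely,*

$$\hat\pi_n^J(\varphi)\to\pi_n(\varphi)\quad\text{and}\quad\hat Z_n^J\to Z_n\qquad(J\to\infty).$$

*Proof.* By splitting $\varphi$ into positive and negative parts, we may assume $\varphi\ge0$. All limits in $J$ below are almost sure.

*Constant cutoffs.* For $\theta>0$, let $G_n^J(\theta)$ be the set of nodes of generation $n$ that descend from the roots $1,\dots,J$ through births that all occur by time $\theta$. For a measurable function $h\ge0$ of a state and a clock, write $h_u=h(a_u,N_u)$ and $\bar h(a)=\mathbb E\,h(a,N)$, where $N$ is a clock. We claim that

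$$\mathbb E\sum_{u\in G_n^1(\theta)}h_u=\theta^nq_n(\bar h).$$

This is clear for $n=0$. Given $\mathcal F_n$, a node $u\in G_n^1(\theta)$ bears on average $\theta\rho_n(a_u)$ children by time $\theta$. Independently of their number, each contributes $k_{n+1}\bar h(a_u)$ on average to the sum for generation $n+1$. By induction and (1), that sum has mean

$$\theta^n q_n(\theta\rho_n\,k_{n+1}\bar h)=\theta^{n+1}q_{n+1}(\bar h),$$

which proves the claim. Since the trees are i.i.d., the strong law gives

$$\frac1J\sum_{u\in G_n^J(\theta)}h_u\to\theta^nq_n(\bar h).\tag{3}$$

*The actual cutoffs.* We show by induction on $n$ that $\tau_n^J\to1$. Assume this for all $i<n$, and let $0<\theta<1<\theta'$. For large $J$, we have $\theta\le\tau_i^J\le\theta'$ for all $i<n$. As $P_{i+1}^J$ consists of the children born to $P_i^J$ by time $\tau_i^J$, it follows that

$$G_n^J(\theta)\subseteq P_n^J\subseteq G_n^J(\theta').$$

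Apply (3) to the two outer sets, and let $\theta,\theta'\to1$ through the rationals. This gives

$$\frac1J\sum_{u\in P_n^J}h_u\to q_n(\bar h).\tag{4}$$

For any $\theta>0$, take $h(a,N)=N(\theta\rho_n(a))\,\varphi(a)$. Then $\bar h=\theta\rho_n\varphi$, so

$$\frac1J\sum_{u\in P_n^J}C_u(\theta)\,\varphi(a_u)\to\theta\,\pi_n(\varphi).\tag{5}$$

With $\varphi=1$, this says that $P_n^J$ bears $(\theta+o(1))J$ children by time $\theta$. For large $J$, that number is below $J$ if $\theta<1$ and above $J$ if $\theta>1$. Hence $\tau_n^J\to1$, which completes the induction. In particular, (4) and (5) hold for every $n$.

*The estimates.* Taking $h(a,N)=\rho_n(a)\varphi(a)$ in (4) gives $S_n^J(\varphi)\to\pi_n(\varphi)$. Likewise, $S_i^J(1)\to1$ for every $i$. This settles the weighted estimate and, by (2), $\hat Z_n^J$.

The resampled estimate is the left side of (5) evaluated at $\theta=\tau_n^J$. That side is nondecreasing in $\theta$, and $\tau_n^J\to1$. All limit points of the estimate therefore lie between $\theta\pi_n(\varphi)$ and $\theta'\pi_n(\varphi)$, for all rational $0<\theta<1<\theta'$. ∎

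Unbiasedness concerns a single $J$ and follows from the standard conditioning argument [6].

**Lemma 4.** *For all $n$ and $J$, $\mathbb E\hat Z_n^J=Z_n$.*

*Proof.* We drop the superscript $J$ and put $M_n(\varphi)=S_0(1)\cdots S_{n-1}(1)\,S_n(\varphi)$. We show that $\mathbb EM_n(\varphi)=\pi_n(\varphi)$ for all measurable $\varphi$ with values in $[0,\infty]$. For $n=0$, this is (1).

Let $\psi=k_{n+1}(\rho_{n+1}\varphi)$, and condition on the run up to correction step $n$. If $S_n(1)>0$, then $S_{n+1}(\varphi)$ has conditional mean $S_n(\psi)/S_n(1)$. If $S_n(1)=0$, then $M_{n+1}(\varphi)=M_n(\psi)=0$. By induction and (1),

$$\mathbb EM_{n+1}(\varphi)=\mathbb EM_n(\psi)=\pi_n(\psi)=\pi_{n+1}(\varphi).$$

Finally, $\hat Z_n^J=Z_nM_n(1)$ by (2). ∎

Convergence in probability to a constant depends only on the law of each run. The limits of Lemma 3 therefore hold in probability for *every* coupling. By Section 2, they need not hold almost surely for every coupling. They do so in the classical bounded setting, as the next lemma records. Theorem 1 does not depend on it.

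**Lemma 5.**† *If $w_0,\dots,w_n$ and $\varphi$ are bounded, the limits of Lemma 3 hold almost surely for every coupling.*

## 6 SMC for Probabilistic Programs

We now combine the lemmas to prove [9, Theorem 3]. Conditions (A) and (B) below come from Theorems 1 and 2 of [9], respectively. Since Algorithm 1 normalizes its target measures, applying it presupposes that they are nonzero.

**Theorem 1** (Lundén, Borgström, and Broman). *Let $\mathbf t$ be a term, and apply Algorithm 1 to $\widetilde\pi_n=\langle\!\langle\mathbf t\rangle\!\rangle_n$ with arbitrary valid kernels. Put $Z=\langle\!\langle\mathbf t\rangle\!\rangle(\mathbb S)$, and put $\pi=\langle\!\langle\mathbf t\rangle\!\rangle/Z$ when $0<Z<\infty$. The limits in $J$ below hold almost surely in the forest coupling, and in probability in every coupling.*

**(A)** *Suppose that every $\langle\!\langle\mathbf t\rangle\!\rangle_n$ is finite, and that $f_{\mathbf t,n}=f_{\mathbf t}$ for all $n>n_0$. Then, for $n>n_0$ and every measurable $\varphi$ such that $\pi(\varphi)$ exists,*

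$$\mathbb E\hat Z_n^J=Z,\qquad\lim_J\hat Z_n^J=Z,\qquad\lim_J\hat\pi_n^J(\varphi)=\pi(\varphi).$$

**(B)** *Suppose that $f_{\mathbf t,n}\to f_{\mathbf t}$ $\mu$-a.e., and that there is a $\mu$-integrable $f^*$ with $f_{\mathbf t,n}\le f^*$ $\mu$-a.e. for all $n$. Then*

$$\lim_n\mathbb E\hat Z_n^J=Z,\qquad\lim_n\lim_J\hat Z_n^J=Z,\qquad\lim_n\lim_J\hat\pi_n^J(\varphi)=\pi(\varphi).$$

*The last limit holds whenever $Z>0$ and $\mu(|\varphi|f^*)<\infty$. This includes all bounded measurable $\varphi$.*

*Proof.* The measures are well defined by Lemma 1, and finite in both cases. By Lemmas 3 and 4, for every $n$,

$$\mathbb E\hat Z_n^J=\lim_J\hat Z_n^J=\mu(f_{\mathbf t,n}),\qquad\lim_J\hat\pi_n^J(\varphi)=\frac{\mu(\varphi f_{\mathbf t,n})}{\mu(f_{\mathbf t,n})},$$

provided that the last numerator exists. In case (A), substitute $f_{\mathbf t,n}=f_{\mathbf t}$. In case (B), discard one null set for each $n$ and let $n\to\infty$. Dominated convergence gives $\mu(f_{\mathbf t,n})\to Z$ and $\mu(\varphi f_{\mathbf t,n})\to\mu(\varphi f_{\mathbf t})$. ∎

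Taking $\varphi=\psi\circ r_{\mathbf t}$ gives the corresponding statements for the target measure $[\![\mathbf t]\!]$. The placement of `resample` in $\mathbf t$ is restricted only by (A) or (B).

In [9], the limit in $n$ in case (B) is setwise convergence of the measures, which is the case of indicator functions $\varphi$. Some restriction on $\varphi$ is necessary there. To see this, consider a program that repeatedly resamples and then draws a uniform number, until the number exceeds $1/2$. Let $H=\bigcup_{d\ge0}[0,1/2]^d$. Condition (B) holds with $f^*=f_{\mathbf t}+\mathbf 1_H$. Yet $\varphi(s)=2^{|s|}\mathbf 1_H(s)$, where $|s|$ is the length of $s$, has $\pi_n(\varphi)=1$ for all $n$ and $\pi(\varphi)=0$.

## 7 Related Work

The calculus, the measures $\langle\!\langle\mathbf t\rangle\!\rangle_n$, Theorem 1, and the final step by dominated convergence are due to Lundén et al. [9]. We replace the measurability and SMC results on which that step rests. Their separate construction of the bootstrap kernels is not part of the theorem, and we do not revisit it.

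Ścibior et al. [14] show in a denotational setting that SMC transformations preserve the measure of a program. Boreale and Collodi [2] treat program graphs with scores in $[0,1]$, and obtain consistency from existing results on Feynman–Kac models.

The measurability proof in [9] follows Borgström et al. [3]. Our proof of Lemma 1 is a minimal form of symbolic execution, which Mak et al. [10] use to study differentiability of trace densities.

Chopin [4] states the almost sure law for all integrable functions without proof. Douc and Moulines [7] prove convergence in probability through limit theorems for triangular arrays. Almost sure results assume bounded weights, as in Crisan and Doucet [5] and Del Moral [6], or further moment conditions, as in Mbalawata and Särkkä [11]. Rohrbach and Jack [13] prove convergence in probability for all integrable functions, prove almost sure convergence under stronger conditions, and refute Chopin's statement for independent runs. Section 2 illustrates their observation.

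The ingredients of our forest are known. Realizing weighted choices by exponential clocks is classical, as in the urn embedding of Athreya and Karlin [1]. The expectation behind (3) is the usual first-moment formula for branching processes. The closest construction is the Poisson forest of Miasojedow et al. [12], who propose Poisson resampling as a different algorithm with a random population size. They also suggest adjusting that forest by thinning and superposition. Kouritzin [8] obtains strong laws for branching particle filters by coupling them to a system with independent branching.

What we add is to realize the unmodified fixed-size algorithm in one forest for all $J$, and to bound it between two prunings. We know of no earlier use of this argument, and of no earlier proof of the almost sure law under first moments alone.

## 8 Conclusions

We have proved the correctness theorem of Lundén, Borgström, and Broman from textbook probability. One induction gives measurability, and one conditioning step gives unbiasedness. In the forest coupling, the interaction between samples reduces to one cutoff time per generation, and Kolmogorov's strong law determines its limit. The construction is specific to multinomial resampling, which is the scheme in the theorem. We leave open whether other schemes admit an equally short argument.

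## A Proofs

### A.1 Measurability

**Lemma 1.** *The functions $r_{\mathbf t,n}$ and $f_{\mathbf t,n}$ are measurable for all $n\in\mathbb N_0\cup\{\infty\}$.*

*Proof.* The *shape* of a configuration consists of its skeleton, its trace length, and its budget. Its *entries* are the reals in its term, weight, and trace. Let $X_i(s)$ be the configuration reached from $(\mathbf t,1,s,n)$ after $i$ steps, where a configuration with no successor is left unchanged.

We claim that, for all $d$ and $i$, the cube $[0,1]^d$ splits into finitely many Borel *cells*, on each of which $X_i$ has constant shape and its entries are Borel functions of $s$. For $i=0$, one cell suffices.

Consider a cell at stage $i$. The shape determines which rule applies and at which position, except for the tests $c=0$, $c=1$, and $c\ge0$ on one entry. Split the cell into Borel pieces according to these tests. On each piece, the next shape is constant. Each new entry is a copy of an old entry, the constant $0$, or the result of applying $\sigma_g$, $F_D^{-1}$, or multiplication to old entries. In particular, substitution only copies or discards entries. The new entries are thus Borel, which proves the claim.

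Whether a configuration is final depends only on its shape. The traces that reach a final configuration therefore form a countable union of cells. Both functions are measurable on each of these cells, and constant outside their union. ∎

### A.2 Arbitrary Couplings

**Lemma 5.** *If $w_0,\dots,w_n$ and $\varphi$ are bounded, the limits of Lemma 3 hold almost surely for every coupling.*

*Proof.* Say that $Y_J\to y$ *completely* if $\sum_J\mathbb P(|Y_J-y|>\varepsilon)<\infty$ for all $\varepsilon>0$. This property depends only on the law of each $Y_J$, and it implies almost sure convergence by the Borel–Cantelli lemma. It therefore suffices to prove complete convergence in the forest coupling.

Up to generation $n$, the proof of Lemma 3 applies (3) only to functions $h$ of the forms $\rho_i(a)\psi(a)$ and $N(\theta\rho_i(a))\psi(a)$, where $i\le n$ and both $\rho_i$ and $\psi$ are now bounded. The contribution of one tree is then at most a constant times the size of generations $0,\dots,n+1$ of a Galton–Watson tree with Poisson offspring. This size has a finite fourth moment. A sum of $J$ centered independent copies of the contribution thus has fourth moment $O(J^2)$. By Markov's inequality, the deviation probabilities in (3) are $O(J^{-2})$, so (3) holds completely.

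Each later step of that proof derives an error bound $\varepsilon$ for index $J$ from finitely many earlier error bounds for the same $J$. The cutoffs and tolerances involved depend on $\varepsilon$ but not on $J$. By the union bound, every such step preserves complete convergence. ∎
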